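# Sphere Packing and the Exact Sampling Error of the Robust Partial $p$-Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust partial $p$-Wasserstein metric (RPW) of Raghvendra, Shirzadian and Zhang was designed to tolerate sampling noise. For $p>\max\{1,d/2\}$, they bound the distance between a distribution in $\mathbb R^d$ and $n$ of its samples by $\tilde O(n^{-1/D})$, where $D=d+2-d/p$. We determine how far this bound can be improved. We show that (1) the worst-case expected error is asymptotic to a positive constant times $n^{-1/D}$, and no estimator improves the exponent, (2) for $p=\infty$, the constant is an explicit function of the optimal sphere packing density, and (3) the packing formula is also exact for all large finite $p$ in dimensions 2, 8 and 24, where the hexagonal, $E_8$ and Leech lattices are worst cases. For the Lévy–Prokhorov distance we also find the exact minimax constant. It is attained by spreading each sample over a small ball, which saves a factor of $2^d$ in sample size.

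## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions on a convex body $\Omega\subset\mathbb R^d$ of unit diameter and volume $V$. Let $W_{p,\alpha}(\mu,\nu)$ be the least value of $(\int|x-y|^p\,d\gamma)^{1/p}$ over measures $\gamma$ of mass $\alpha$ whose marginals are dominated by $\mu$ and $\nu$. Raghvendra et al. (2024) introduced the metric
$$\Pi_{p,k}(\mu,\nu)=\inf\{\varepsilon\ge0: W_{p,1-\varepsilon}(\mu,\nu)\le k\varepsilon\},$$
called $(p,k)$-RPW. The case $(\infty,1)$ is the Lévy–Prokhorov distance.

A main attraction of RPW is that the empirical distribution $\mu_n$ converges quickly. For $p>d/2$, they prove that $\Pi_{p,k}(\mu,\mu_n)=\tilde O(n^{-1/D})$ with high probability, where $D=d+2-d/p$. For $p=d=2$ this is $n^{-1/3}$, against $n^{-1/4}$ for $W_2$. They give no lower bound.

To see what limits the rate, let $\mu$ be uniform on $m$ atoms at mutual distance at least $r$. Sampling misplaces a mass of about $\sqrt{m/(2\pi n)}$, and this mass must be discarded or moved a distance of at least $r$. An adversary therefore wants many atoms that are far apart, which is the sphere packing problem. The adversary can also compress a packing, split its atoms, or add structure at many scales. As we show, compression does help when $p$ is close to $d/2$.

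For $p=\infty$, the exponent $1/(d+2)$ goes back to Dudley (1969). Yukich (1989) found the faster rate of the uniform distribution on a square. For $W_p$, Fournier and Guillin (2015) give rates and Fournier (2022) gives explicit constants. The worst-case bounds in these works use fixed partitions of space and do not identify the leading constant. That constant is known for total variation on a finite alphabet (Han et al., 2015; Kamath et al., 2015), where geometry plays no role. This leaves the following question.

*What exactly is the worst-case sampling error of RPW, which distributions attain it, and how much can a different estimator gain?*

**Our Results:** Define
$$R_n=\sup_\mu\mathbb E\,\Pi_{p,k}(\mu,\mu_n),\qquad R_n^*=\inf_{\hat\mu}\sup_\mu\mathbb E\,\Pi_{p,k}(\mu,\hat\mu),$$
where $\hat\mu$ ranges over all estimators based on $n$ samples. Put $\theta=d/(2p)$ and $h=\theta^\theta(1-\theta)^{1-\theta}$, with $h=1$ for $p=\infty$, and let
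$$\varepsilon_n(K)=\left(\frac{h^2KV}{2\pi k^dn}\right)^{1/D}.$$
At this error level, the sample size needed for a given accuracy is proportional to $K$. Let $\rho_d$ be the largest number of points per unit volume in $\mathbb R^d$ with mutual distances at least 1.

- *Exact Rate:* $R_n\sim\varepsilon_n(\kappa_{p,d})$, where $\kappa_{p,d}\in[\rho_d,\infty)$ is the value of a Gaussian extremal problem. So the exponent of Raghvendra et al. is sharp, and their logarithmic factors are not needed. See Theorem 2.5.
- *Relation to Sphere Packing:* In every dimension, $\kappa_{\infty,d}=\rho_d$, and $\kappa_{p,d}\le4\rho_d$ for $p\ge2d$. For $d\in\{2,8,24\}$, there is a finite threshold $p_d^*>d/2$ such that the densest lattice is a worst case above it and is not a worst case below it. See Lemmas 2.3 and 3.2 and Theorem 3.5.
- *Arbitrary Estimators:* $R_n^*\ge(1-o(1))\,\varepsilon_n(2^{-d(1-1/p)}\rho_d)$. This is an asymptotic equality for $p=\infty$. For finite $p$ it is tight up to a factor that tends to 1 as $p\to\infty$. See Theorems 4.1 and 4.2.

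For example, the Lévy–Prokhorov distance in the plane has
$$R_n\sim\Big(\frac{V}{\sqrt3\,\pi n}\Big)^{1/4},\qquad R_n^*\sim \frac{R_n}{\sqrt2}.$$
For $p=d=2$, we prove that $(k^2n/V)^{1/3}R_n$ converges to a limit between $0.358$ and $0.782$, but we do not evaluate it.

### 1.1 Notations

We fix $d$, $k>0$ and $p\in(\max\{1,d/2\},\infty]$, so that $D>2$. A set is *$r$-separated* if its mutual distances are at least $r$. Let $P(L)$ be the largest size of a 1-separated subset of $[0,L]^d$, so that $P(L)\sim\rho_dL^d$. It is known that $\rho_2=2/\sqrt3$, $\rho_8=16$ and $\rho_{24}=2^{24}$ (Fejes Tóth, 1953; Viazovska, 2017; Cohn et al., 2017).

Let $c(x,y)=\min\{1,|x-y|^p\}$, or $c(x,y)=\mathbf 1\{|x-y|>1\}$ if $p=\infty$. Let $T_\lambda(\mu,\nu)$ be the optimal transport cost for $c(x/\lambda,y/\lambda)$. We write $\mu_S$ for $\mu$ conditioned on $S$. Estimators may put mass outside $\Omega$, since projecting onto $\Omega$ does not increase their error.

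## 2 Exact Rate of Convergence

In Section 2.1 we reduce RPW to the costs $T_\lambda$. In Section 2.2 we find their worst-case expectation. All proofs omitted from the main text are in Appendix A.

### 2.1 Reduction to Truncated Costs

Given $\varepsilon\in(0,1)$ and $s>0$, put $\lambda_s=sk\varepsilon^{1-1/p}$ and $\ell_s=1+s^{-p}$, so that $\ell_s\varepsilon=\varepsilon+(k\varepsilon/\lambda_s)^p$. For $p=\infty$ we use only $s=1$, and set $\ell_1=1$. The next lemma is a form of the known duality between partial transport and truncated costs (Caffarelli and McCann, 2010; see also Mukherjee et al., 2021).

**Lemma 2.1.** *If $T_{\lambda_s}(\mu,\nu)\le\ell_s\varepsilon$ for all $s$, then $\Pi_{p,k}(\mu,\nu)\le\varepsilon$. If this fails for some $s$, then $\Pi_{p,k}(\mu,\nu)\ge\varepsilon$.*

*Proof.* For $p=\infty$ this follows from the definitions. For finite $p$, the function $\alpha\mapsto W_{p,\alpha}^p$ is convex, nondecreasing and zero at 0. Moreover, $\lambda^pT_\lambda=\min_\alpha\{W^p_{p,\alpha}+\lambda^p(1-\alpha)\}$. Convex duality gives $W^p_{p,1-\varepsilon}=\sup_{\lambda>0}\lambda^p(T_\lambda-\varepsilon)$, and both claims follow. ∎

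By concentration, it is enough to check the condition in expectation.

**Lemma 2.2.** *Let $\varepsilon=\Theta(n^{-1/D})$, and let $\hat\mu=\mu_n*\xi_n$ for a deterministic, compactly supported distribution $\xi_n$. Suppose there is $\gamma<1$ such that, for each fixed $s$, we have $\sup_\mu\mathbb E\,T_{\lambda_s}(\mu,\hat\mu)\le\gamma\ell_s\varepsilon$ for all large $n$. Then $\sup_\mu\mathbb E\,\Pi_{p,k}(\mu,\hat\mu)\le(1+o(1))\varepsilon$.*

### 2.2 Effective Number of Atoms

For a finite set $X\subset\mathbb R^d$, let $\mathcal F(X)$ consist of all $f\in[0,1]^X$ with $|f_x-f_y|\le c(x,y)$. Put $N_X(z)=\max_{f\in\mathcal F(X)}\sum_xf_xz_x$. With $g$ a standard Gaussian vector in $\mathbb R^X$, define
$$\mathcal E(X)=2\pi\max_{\|a\|_2\le1}\Big(\mathbb E\,N_X\big((a_xg_x)_x\big)\Big)^2,\qquad \mathcal E_L=\sup_{X\subset[0,L]^d}\mathcal E(X).$$
If all distances in $X$ exceed 1, then $\mathcal E(X)=|X|$. We therefore view $\mathcal E(X)$ as an effective number of atoms.

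**Lemma 2.3.** *The limit $\kappa_{p,d}=\lim_{L\to\infty}\mathcal E_L/L^d$ exists, lies in $[\rho_d,\infty)$, and is nonincreasing in $p$. Furthermore, $\kappa_{\infty,d}=\rho_d$ and $\kappa_{2,2}\le12$.*

**Lemma 2.4.** *If $\lambda\to0$ and $n\lambda^d\to\infty$, then*
$$\sup_\mu\mathbb E\,T_\lambda(\mu,\mu_n)\sim\sqrt{\frac{\kappa_{p,d}V}{2\pi n\lambda^d}}.$$

The upper bound uses the fact that a region's sampling error is usually far smaller than its mass. Excess mass can then be relayed through intermediate regions in many short steps. The transport problem becomes a flow problem whose dual value is $N_X$.

Now take $\varepsilon=\varepsilon_n(K)$. For fixed $s$, we have $\lambda_s\to0$ and $n\lambda_s^d\to\infty$. The weighted AM–GM inequality gives
$$\sqrt{\frac{KV}{2\pi n\lambda_s^d}}=\frac{s^{-d/2}}h\,\varepsilon\le\ell_s\varepsilon,\tag{1}$$
with equality at $s_*=(2p/d-1)^{1/p}$, where $s_*=1$ if $p=\infty$.

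If $K>\kappa_{p,d}$, then Lemmas 2.2 and 2.4 give $R_n\le(1+o(1))\varepsilon$. If $K<\kappa_{p,d}$, then for a suitable $\mu$ the mean of $T_{\lambda_{s_*}}(\mu,\mu_n)$ exceeds $\ell_{s_*}\varepsilon$ by a constant factor. One sample changes $T_\lambda$ by at most $1/n$, so its standard deviation is $O(n^{-1/2})=o(\varepsilon)$. By Lemma 2.1, $\Pi_{p,k}(\mu,\mu_n)\ge\varepsilon$ with probability tending to 1. We obtain the following theorem.

**Theorem 2.5.** *As $n\to\infty$, $R_n\sim\varepsilon_n(\kappa_{p,d})$.*

If $\kappa_{p,d}=\rho_d$, the bound is attained asymptotically by the uniform distribution on a densest packing of spacing $s_*k\varepsilon_n(\rho_d)^{1-1/p}$. Indeed, on that support $T_\lambda$ equals total variation for every $\lambda$ below the spacing.

## 3 Relation to Sphere Packing

In this section $p$ is finite, and we study when $\kappa_{p,d}=\rho_d$. Exchanging the two maximizations in the definition of $\mathcal E$ gives
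$$\mathcal E(X)=\sup_f\sum_{x\in X}v_x(x)^2,\qquad v_x=\sqrt{2\pi}\,\mathbb E[f_x\,g]\in\mathbb R^X,\tag{2}$$
where $f=f(g)$ ranges over measurable maps into $\mathcal F(X)$. For a unit vector $u$, we have $\mathbb E\langle u,g\rangle_+=1/\sqrt{2\pi}$. Testing against such vectors gives
$$\|v_x\|_2\le1,\qquad\|v_x-v_y\|_2\le2|x-y|^p.\tag{3}$$

**Lemma 3.1.** *Take a rooted spanning forest of $X$, with root set $Y$ and trees $C_y$ for $y\in Y$. Put $B_y=\|v_y|_{C_y}\|_2^2\le1$. Then*
$$\sum_xv_x(x)^2\le\sum_{y\in Y}B_y+4\sum_{\text{edges }xx'}|x-x'|^p.$$

*Proof.* Let $Z_x$ consist of $x$ and its descendants, and let $x'$ be the parent of $x$. Then $v_x(x)^2=\|v_x|_{Z_x}\|_2^2-\sum_{z:\,z'=x}\|v_x|_{Z_z}\|_2^2$. Summing over $x$ gives
$$\sum_{y\in Y}B_y+\sum_{x\notin Y}\big(\|v_x|_{Z_x}\|_2^2-\|v_{x'}|_{Z_x}\|_2^2\big).$$
By (3), each difference is at most $4|x-x'|^p$. ∎

**Lemma 3.2.** *If $p>d$, then $\kappa_{p,d}\le4^{d/p}\frac p{p-d}\,\rho_d$. If $d\ge2$ and $p$ is sufficiently close to $d/2$, then $\kappa_{p,d}>\rho_d$.*

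To obtain equality at a finite $p$, we must account for every departure from a packing. Let $X\subset[0,L]^d$ and $0<\eta\le1/10$. Let $Y$ be a maximal $(1-\eta)$-separated subset of $X$. Form clusters $C_y$ by assigning each point of $X$ to a nearest $y\in Y$. Let $x_y$ be a point of $C_y$ farthest from $y$, and put $s_y=|x_y-y|<1-\eta$. Define the overlaps
$$t_{yy'}=\big(1-\operatorname{dist}(\{y,x_y\},\{y',x_{y'}\})\big)_+,\qquad \Sigma=\sum_{\{y,y'\}}\min\{\eta,t_{yy'}\},$$
where the sum is over unordered pairs of distinct points of $Y$.

The next lemma shows that overlaps reduce the effective number of atoms, and that wide clusters increase it only slightly.

**Lemma 3.3.** *Let $M=13^d$ and $C_1=4\cdot9^d+1$. For $p\ge\max\{2d,1/\eta\}$,*
$$\mathcal E(X)\le|Y|+C_1\sum_ys_y^p-\frac{\Sigma}{2M\eta}.$$

Geometrically, the two effects are reversed. Overlaps make room for more clusters, and wide clusters use room up.

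**Lemma 3.4.** *For $d\in\{2,8,24\}$, there are $c_0,C_0>0$, depending only on $d$, such that*
$$|Y|\le\rho_d(L+2)^d+C_0\Sigma-c_0\eta\sum_ys_y^2.$$

Choose $\eta=\min\{1/10,1/(2MC_0)\}$. Then take $p\ge\max\{2d,1/\eta\}$ so large that $C_1(1-\eta)^{p-2}\le c_0\eta$. The two lemmas give $\mathcal E(X)\le\rho_d(L+2)^d$, and hence $\kappa_{p,d}=\rho_d$. Together with Lemmas 2.3 and 3.2, this proves the following theorem.

**Theorem 3.5.** *For $d\in\{2,8,24\}$, there is $p_d^*\in(d/2,\infty)$ such that $\kappa_{p,d}>\rho_d$ for $d/2<p<p_d^*$, and $\kappa_{p,d}=\rho_d$ for $p>p_d^*$. In the latter range, uniform distributions on the points in $\Omega$ of a rescaled hexagonal, $E_8$ or Leech lattice attain $R_n$ asymptotically.*

## 4 Arbitrary Estimators

An estimator can place mass between atoms, where it is close to several of them. This gives no advantage once the atoms are more than $2^{1-1/p}\lambda$ apart. The problem is then at least as hard as estimating their weights in total variation, which yields the following bound.

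**Theorem 4.1.** *As $n\to\infty$, $R_n^*\ge(1-o(1))\,\varepsilon_n\big(2^{-d(1-1/p)}\rho_d\big)$.*

For the upper bound, let $U_r$ be the uniform distribution on the ball of radius $r$ about the origin. After convolution with $U_r$, atoms less than $2r$ apart have overlapping balls. Their sampling errors can cancel through the overlap. Put
$$b_n=\left(\frac{2^{-d}\rho_dV}{2\pi k^dn}\right)^{1/D},\qquad r=kb_n^{1-1/p},\qquad\hat\mu_\tau=(1-\tau)\mu_n+\tau\,\mu_n*U_r.$$

**Theorem 4.2.** *For $p=\infty$,*
$$\sup_\mu\mathbb E\,\Pi_{\infty,k}(\mu,\mu_n*U_r)\sim R_n^*\sim b_n\sim2^{-d/(d+2)}R_n.$$
*Moreover, for every $\delta\in(0,1)$ there is $A=A(d,\delta)\ge1$ such that, for all finite $p>d$ and $\tau=Ab_n$,*
$$\sup_\mu\mathbb E\,\Pi_{p,k}(\mu,\hat\mu_\tau)\le(1+\delta+o(1))A^{1/p}b_n.$$

The lower bound of Theorem 4.1 is asymptotic to $(h^22^{d/p})^{1/D}b_n$. So the ratio of the two bounds can be made to tend to 1 as $p\to\infty$. In particular, in every dimension, $\mu_n$ is not asymptotically minimax when $p$ is large.

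## 5 Conclusion

We found the worst-case sampling error of RPW to first order, and showed that no estimator has a better exponent. For the Lévy–Prokhorov distance, evaluating either the empirical or the minimax constant is equivalent to finding the optimal sphere packing density.

Our argument gives no useful numerical bound on $p_d^*$. Whether the hexagonal lattice is a worst case already at $p=2$ remains open, as does the exact minimax constant for finite $p$.

## A Missing Proofs and Details

### A.1 Missing Proofs of Section 2

**Proof of Lemma 2.2.** Fix $\gamma'\in(\gamma,1)$. One sample changes $T_\lambda(\mu,\hat\mu)$ by at most $1/n$, and $n\varepsilon^2$ grows polynomially. By McDiarmid's inequality, with probability $1-o(\varepsilon)$ we have $T_{\lambda_s}\le\gamma'\ell_s\varepsilon$ on any fixed finite set of values $s$. Since $\Pi_{p,k}\le1$, it suffices to verify the hypothesis of Lemma 2.1 on this event. For $p=\infty$ this is immediate.

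For finite $p$, choose $A$ with $\gamma'(1+A^{-p})\le1$. Use a geometric grid from $1/A$ to $A$ with ratio at most $(1/\gamma')^{1/p}$. Since $T_\lambda$ is nonincreasing in $\lambda$, we get $T_{\lambda_s}\le\ell_s\varepsilon$ on $[1/A,A]$, and $T_{\lambda_s}\le\varepsilon$ for $s\ge A$. Since $\lambda^pT_\lambda$ is nondecreasing, we get $s^pT_{\lambda_s}\le\gamma'(A^{-p}+1)\varepsilon\le\varepsilon$ for $s\le1/A$. ∎

**Proof of Lemma 2.3.** Restricting $f$ and applying Cauchy–Schwarz gives $\mathcal E(X_1\sqcup X_2)\le\mathcal E(X_1)+\mathcal E(X_2)$. We now tile a large cube by copies of a box $Q$, as is usual for worst-case Euclidean functionals (cf. Steele and Snyder, 1989). This gives
$$\limsup_{L\to\infty}\mathcal E_L/L^d\le\sup_{X\subset Q}\mathcal E(X)/\operatorname{vol}(Q).$$
Taking $Q$ to be a cube shows that the limit exists. Slightly dilated packings show that it is at least $\rho_d$. It is nonincreasing in $p$ because $\mathcal F(X)$ shrinks as $p$ grows.

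For $p=\infty$, join points of $X$ at distance at most 1. Then $\mathcal F(X)$ consists of the $[0,1]$-valued functions that are constant on components, and $\mathcal E(X)$ is the number of components. Hence $\mathcal E_L\le P(L)$ and $\kappa_{\infty,d}=\rho_d$.

For finite $p$ we use chaining. Let $Q$ have sides proportional to $2^{i/d}$, $0\le i<d$. Halving the longest side gives two similar boxes. After $j$ rounds there are $2^j$ boxes, and the $p$th power of their diameter is $t_j=t_02^{-jp/d}$. Take $t_0\le t_{-1}:=1$.

Given $f\in\mathcal F(X)$, choose nested intervals in $[0,1]$, one of length $t_j$ for each box of round $j$, containing the values of $f$ on that box. Telescoping their left endpoints writes $f=\sum_{j\ge0}f^{(j)}$. Here $f^{(j)}$ takes values in $[0,t_{j-1}-t_j]$ and is constant on each box of round $j$. Maximizing each term separately and applying Cauchy–Schwarz gives
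$$\sqrt{\mathcal E(X)}\le\sum_{j\ge0}(t_{j-1}-t_j)2^{j/2},$$
which is finite since $p>d/2$. For $p=d=2$ and $t_0=1/\sqrt2$, the sum is 2 and $\operatorname{vol}(Q)=1/3$. Hence $\kappa_{2,2}\le12$. ∎

**Routing the excess mass.** Let $X\subset[0,L]^d$ have $J$ points, which index disjoint Borel sets $S_x$. Put
$$q_x=\mu(S_x),\qquad \hat q_x=\mu_n(S_x),\qquad\Delta=\hat q-q,\qquad w=\sum_xq_x.$$
Note that $\mathbb E\|\Delta\|_1^2\le Jw/n$. A *flow* is an array $\phi_{xy}\ge0$, with outflows $\mathrm{out}_x$ and inflows $\mathrm{in}_x$. Its *residual* is $z_x=\Delta_x-\mathrm{out}_x+\mathrm{in}_x$. Its *value* is $\sum_{x,y} c(x,y)\phi_{xy}+\sum_x(z_x)_+$.

**Lemma A.1.** *For each $\beta\in(0,1]$, there is a flow, depending on the sample, such that*
$$\mathrm{out}_x,\ \mathrm{in}_x\le\min\{\|\Delta\|_1,\beta q_x,\beta\hat q_x\},\qquad\sum_x|\mathrm{out}_x-\mathrm{in}_x|\le2\|\Delta\|_1.$$
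*Its expected value is at most $\big(\sqrt{\mathcal E_L/2\pi}+2\big)\sqrt{w/n}+C_J/(\beta n)$, where $C_J$ depends only on $J$.*

*Proof.* Assume $w>0$. We route flow only within $H=\{x:q_x\ge w/J^2\}$. The other points contribute at most $\sum_{x\notin H}\sqrt{q_x/n}\le\sqrt{w/n}$ to the expected value.

By linear programming duality, the least value of a flow on $H$ is $N_H(\Delta)$. Take a minimizer of least total mass, which is necessarily acyclic. A net source cannot have negative residual, since we could then decrease the flow along a path from it to a net sink without increasing the value. So each net source $x$ has net outflow at most $\Delta_x$. The flow therefore decomposes into simple paths of total mass at most $\|\Delta\|_1$.

Use this flow if $\|\Delta\|_1\le t:=\beta w/(2J^2)$, and use the zero flow otherwise. In the first case $\hat q_x\ge w/(2J^2)$ on $H$, so all the constraints hold. The second case adds at most $\mathbb E\|\Delta\|_1^2/t\le2J^3/(\beta n)$ to the expected value.

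It remains to bound $\mathbb E\,N_H(\Delta)$. The vector $\sqrt{n/w}\,\Delta$ is a sum of independent centered vectors of norm at most $2/\sqrt{nw}$. Its covariance is at most $\operatorname{diag}(q/w)$, which has trace 1. By Lindeberg's theorem along subsequences and uniform integrability, its $W_1$ distance to the Gaussian with the same covariance tends to zero as $nw\to\infty$, uniformly in $q$.

The function $N_H$ is 1-Lipschitz in $\ell_1$. It is also convex, so raising the Gaussian covariance to $\operatorname{diag}(q/w)$ can only increase its mean. Hence there is $K_J$ such that $nw\ge K_J$ implies
$$\mathbb E\,N_H(\Delta)\le\big(\sqrt{\mathcal E_L/2\pi}+1\big)\sqrt{w/n}.$$
If $nw<K_J$, then $\mathbb E\,N_H(\Delta)\le2w\le2K_J/n$. ∎

**Proof of Lemma 2.4.** *Lower bound.* Fix $X\subset[0,L]^d$ and a unit vector $a\ge0$ attaining $\mathcal E(X)$. Place $m\sim V/((L+2)\lambda)^d$ translates of $\lambda X$ in $\Omega$, at mutual distance greater than $\lambda$. Give each copy of $x$ the mass $a_x^2/m$.

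Any choice of functions in $\mathcal F(X)$, one for each translate, combines to a feasible dual potential. Hence $T_\lambda(\mu,\mu_n)\ge\sum_{i=1}^mN_X(\Delta^{(i)})$, where $\Delta^{(i)}$ is $\mu_n-\mu$ on the $i$th translate. Since $m\to\infty$ and $n/m\to\infty$, the vector $\sqrt{nm}\,\Delta^{(1)}$ converges in law to $(a_xg_x)_x$. Fatou's lemma gives $\mathbb E\,T_\lambda\ge(1-o(1))\sqrt{m\mathcal E(X)/(2\pi n)}$. Now optimize over $X$ and let $L\to\infty$.

*Upper bound for finite $p$.* Cover $\Omega$ by $m\sim V/(L\lambda)^d$ grid cubes of side $L\lambda$. Split each into $J$ cubical cells of diameter $\sigma\lambda$, where $\sigma=\sqrt d\,LJ^{-1/d}$. Let $\tilde\mu=\sum_S\mu_n(S)\mu_S$, summed over all cells.

Fournier and Guillin (2015, Theorem 1) show that, for $p>d/2$, every distribution $\nu$ on a set of unit diameter satisfies $\mathbb E\,W_p^p(\nu,\nu_N)\le C_{p,d}N^{-1/2}$. Apply this inside each cell, conditionally on the sample counts. By Jensen's inequality and Cauchy–Schwarz,
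$$\mathbb E\,W_p^p(\mu_n,\tilde\mu)\le C_{p,d}(\sigma\lambda)^p\sqrt{mJ/n}.\tag{4}$$
Since $p>d/2$, we can fix $J$ so large that $(3+C_{p,d})\sigma^p\sqrt J\le1$.

Next, split each cell into $1/\beta$ equal subcubes of diameter at most $\lambda/(pJ^{3/2})$, where $\beta$ does not depend on $n$. Call the subcube of largest $\mu$-mass the *hub* of the cell. In each grid cube, apply Lemma A.1 to the cells, indexed by their hub centers in units of $\lambda$.

We transport $\tilde\mu$ to $\mu$ in three steps.

1. Move mass $\phi_{xy}$ from hub $x$ to hub $y$, distributed in each hub according to $\mu$. This is feasible because a hub holds at least a $\beta$ fraction of its cell. The cost per unit is at most $c(x,y)+J^{-3/2}$, and the total flow in the cube is at most $J\|\Delta\|_1$.
2. In cell $x$, the remaining source and target differ by a signed measure of mass $z_x$ and total variation norm at most $|\Delta_x|+|\mathrm{out}_x-\mathrm{in}_x|$. Leave their common part in place, and match as much of the rest as possible within the cell. This costs at most $3\sigma^p\|\Delta\|_1$ per cube.
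3. A source mass of $(z_x)_+$ remains in cell $x$. Match it arbitrarily, at cost at most 1 per unit.

In each cube the cost exceeds the value of the flow by at most $2\|\Delta\|_1/\sqrt J$, whose mean is at most $2\sqrt{w/n}$. Summing over cubes and using $\sum\sqrt w\le\sqrt m$ gives
$$\mathbb E\,T_\lambda(\mu,\tilde\mu)\le\big(\sqrt{\mathcal E_L/2\pi}+4\big)\sqrt{m/n}+O(m/n),\tag{5}$$
uniformly in $\mu$. Since $T_\lambda^{1/p}$ is a metric, (4), (5) and Minkowski's inequality give
$$\limsup_{n\to\infty}\sqrt{n\lambda^d/V}\,\sup_\mu\mathbb E\,T_\lambda(\mu,\mu_n)\le L^{-d/2}\Big[\big(\sqrt{\mathcal E_L/2\pi}+4\big)^{1/p}+1\Big]^p.$$
The right side tends to $\sqrt{\kappa_{p,d}/2\pi}$ as $L\to\infty$.

*Upper bound for $p=\infty$.* Use the same construction with each cell as its own hub and $\beta=1$. Compose the plan with any within-cell plan from $\mu_n$ to $\tilde\mu$. Apart from a mass at most the total value of the flows, nothing moves farther than $(1+2\sigma)\lambda$. So the right side of (5) bounds $\mathbb E\,T_{(1+2\sigma)\lambda}(\mu,\mu_n)$. Replace $\lambda$ by $\lambda/(1+2\sigma)$, and let $n$, then $J$, then $L$ tend to infinity. ∎

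### A.2 Missing Proofs of Section 3

We use the standard farthest-first ordering $x_0,x_1,\dots$ of a finite set. Each $x_i$ maximizes its distance $r_i$ to the earlier points, and its parent is a nearest earlier point. The $r_i$ are nonincreasing, and $\{x_0,\dots,x_i\}$ is $r_i$-separated. We set $r_0=\infty$.

**Proof of Lemma 3.2.** Order $X\subset[0,L]^d$ in this way, and make $x_i$ a root whenever $4r_i^p\ge1$. At most $P(L/r)$ indices have $r_i\ge r$. By Lemma 3.1, as $L\to\infty$,
$$\mathcal E(X)\le\sum_i\min\{1,4r_i^p\}\le\int_0^{4^{-1/p}}4pr^{p-1}P(L/r)\,dr\sim4^{d/p}\frac p{p-d}\,\rho_dL^d.$$

For the second claim, take $r<1$ with $r^p\ge1/2$, and let $X$ be a largest $r$-separated subset of $[0,L]^d$. Define
$$f_x=r^p\,\mathbf 1\{g_x>0\}+(1-r^p)\,\mathbf 1\{g_y>0\text{ for all }y\in X\text{ with }|x-y|<1\}.$$
Two points at distance less than 1 cannot have the values 0 and 1, so $f\in\mathcal F(X)$. A unit ball contains at most $5^d$ points of $X$, so $v_x(x)\ge r^p+(1-r^p)b$ with $b=2^{-5^d}$. By (2),
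$$\kappa_{p,d}/\rho_d\ge r^{-d}\big(r^p+(1-r^p)b\big)^2.$$
At $r=1$, the right side equals 1 and has derivative $2p(1-b)-d$. This derivative is negative for $p$ close to $d/2$. ∎

**Proof of Lemma 3.3.** Order each $C_y$ farthest-first, starting from $y$. Comparing volumes gives $i+1\le(3s_y/r_i)^d$ for $i\ge1$. Since $p\ge2d$, we get $r_i^p\le9^ds_y^p/(i+1)^2$. Lemma 3.1 then yields
$$\sum_xv_x(x)^2\le\sum_yB_y+4\cdot9^d\sum_ys_y^p.\tag{6}$$

We claim that if $y\neq y'$ and $|f_y-f_{y'}|\le\zeta$ always holds, then $B_y+B_{y'}\le1+\zeta$. We may assume $\zeta\le1$. Take vectors $u$ and $u'$, supported on $C_y$ and $C_{y'}$, with $\|u\|_2^2+\|u'\|_2^2=1$. Put $G=\langle u,g\rangle$ and $G'=\langle u',g\rangle$. Separating the common part $\min\{f_y,f_{y'}\}$ shows that
$$f_yG+f_{y'}G'\le(1-\zeta)(G+G')_++\zeta(G_++G'_+).$$
The clusters are disjoint, so $G+G'$ is standard Gaussian. Taking expectations and maximizing over $u,u'$ gives $\sqrt{B_y+B_{y'}}\le1-\zeta+\sqrt2\,\zeta$. By convexity, the square of the right side is at most $1+\zeta$, which proves the claim.

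If $t_{yy'}>0$, then a path from $y$ to $y'$ through the closest pair allows us to take $\zeta=s_y^p+(1-t_{yy'})^p+s_{y'}^p$. Since $p\ge1/\eta$, for $t\in[0,1]$ we have
$$1-(1-t)^p\ge\tfrac12\min\{1,pt\}\ge\min\{\eta,t\}/(2\eta).$$
Therefore
$$(1-B_y)+(1-B_{y'})\ge\frac{\min\{\eta,t_{yy'}\}}{2\eta}-s_y^p-s_{y'}^p.$$
Such pairs satisfy $|y-y'|<3$, and $Y$ is $\frac12$-separated, so each $y$ lies in at most $M$ of them. Summing gives $\sum_y(1-B_y)\ge\Sigma/(2M\eta)-\sum_ys_y^p$. Combine this with (6) and (2). ∎

**Proof of Lemma 3.4 for $d=8,24$.** We adapt the linear programming argument of Cohn and Elkies (2003). After rescaling, Viazovska (2017) and Cohn et al. (2017) provide a radial Schwartz function $F$ with
$$F(0)=1,\qquad F(x)\le0\ \text{ for }|x|\ge1,\qquad\hat F\ge0,\qquad\hat F(0)=1/\rho_d.$$
If $\Lambda$ is its Lipschitz constant, then $F(x)\le\Lambda(1-|x|)_+$. Since $\hat F$ is positive near 0, there is $c_0>0$ such that, for $|x|\le1$,
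$$1-F(x)=\int(1-\cos2\pi\langle x,\xi\rangle)\hat F(\xi)\,d\xi\ge c_0|x|^2.$$

Let $\nu_y=(1-\eta)\delta_y+\eta\delta_{x_y}$ and $\nu=\sum_y\nu_y$. Put $I=\iint F(x-x')\,d\nu(x)\,d\nu(x')$. Periodizing $F$ over $(L+2)\mathbb Z^d$ adds only nonpositive terms to $I$. Applying Poisson summation and keeping only the zero frequency gives
$$I\ge\frac{|Y|^2}{\rho_d(L+2)^d}\ge2|Y|-\rho_d(L+2)^d.$$

In the other direction, $\nu_y\otimes\nu_y$ contributes
$$1-2\eta(1-\eta)\big(1-F(x_y-y)\big)\le1-c_0\eta s_y^2$$
to $I$. For $y\ne y'$, the term $\nu_y\otimes\nu_{y'}$ contributes at most
$$\Lambda\big((1-|y-y'|)_++2\eta t_{yy'}\big)\le3\Lambda\min\{\eta,t_{yy'}\}.$$
Comparing the two bounds on $I$ proves the lemma with $C_0=6\Lambda$. ∎

**Proof of Lemma 3.4 for $d=2$.** A recent preprint (OpenAI, 2026) constructs such an $F$ in the plane. We do not rely on it, and instead refine the classical argument with truncated Voronoi cells (Fejes Tóth, 1953).

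Let $a_y$ be the minimum of 1 and all distances between distinct points of $Y$ within distance 2 of $y$. A given pair lies within distance 2 of at most 81 points of $Y$. Hence $\sum_y(1-a_y)\le81\Sigma$.

Let $Q_y$ be the intersection of the Voronoi cell of $y$ in $Y$ with the disc of radius $R=a_y/\sqrt3$ about $y$. Each other $y'$ with $|y-y'|<2R$ cuts a cap from the disc. The half-angle $\alpha$ of its arc satisfies $\cos\alpha=|y-y'|/(2R)$, so $\alpha\le\pi/6$.

These open arcs are disjoint. A point $z$ common to two of them would give three points $y_1=y,y_2,y_3$ with
$$3a_y^2\le\sum_{i<j}|y_i-y_j|^2\le3\sum_i|y_i-z|^2<9R^2=3a_y^2.$$
Let $\alpha(\omega)$ be the half-angle of the arc containing the direction $\omega$, or 0 if there is none. Then
$$\operatorname{area}(Q_y)=\frac{R^2}2\int_0^{2\pi}\frac{\sin2\alpha(\omega)}{2\alpha(\omega)}\,d\omega.$$
The function $\sin u/u$ is concave and decreasing on $[0,\pi/3]$, and $a_y\ge0.9$. So, for an absolute constant $c_1>0$,
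$$\rho_2\operatorname{area}(Q_y)\ge a_y^2+c_1\int_0^{2\pi}\big(\pi/6-\alpha(\omega)\big)\,d\omega.\tag{7}$$

Call $y$ *free* if $t_{yy'}\le s_y/16$ for every $y'\ne y$. Suppose $y$ is free and $s=s_y>0$. Consider a direction $\omega$ within $\pi/12$ of $x_y-y$. If $\omega$ lies in the arc of $y'$, then $y'-y$ makes an angle of at most $\pi/4$ with $x_y-y$. Writing $r=|y-y'|\ge0.9$, we get
$$1-s/8\le|x_y-y'|^2\le r^2+s^2-\sqrt2\,rs\le r^2-s/4.$$
Thus $\cos^2\alpha(\omega)\ge\frac34(1+s/8)$, and so $\alpha(\omega)\le\pi/6-3s/32$. This last bound also holds if $\omega$ lies in no arc. For free $y$, the last term of (7) is therefore at least $c_0s_y$, where $c_0=c_1\pi/64$.

If $y$ is not free, then $\eta s_y^2\le16\min\{\eta,t_{yy'}\}$ for some $y'$. These points contribute at most $32\Sigma$ to $\eta\sum_ys_y^2$. The sets $Q_y$ have disjoint interiors and lie in a square of side $L+2$. Summing (7) and using $a_y^2\ge1-2(1-a_y)$ gives
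$$\rho_2(L+2)^2\ge|Y|-162\Sigma+c_0\Big(\eta\sum_ys_y^2-32\Sigma\Big),$$
as required. ∎

### A.3 Missing Proofs of Section 4

**Proof of Theorem 4.1.** Fix $K<K_0:=2^{-d(1-1/p)}\rho_d$, and put $\varepsilon=\varepsilon_n(K)$ and $\lambda=\lambda_{s_*}$. Choose $m\sim K_0V/\lambda^d$ points $x_i\in\Omega$ at mutual distances greater than $2^{1-1/p}\lambda$. Let $\mu=\sum_iq_i\delta_{x_i}$.

We first reduce to total variation, measuring lengths in units of $\lambda$. Define $\psi_i(y)=(1-2c(x_i,y))_+$. At most one coordinate of $\psi(y)$ is nonzero. With $e_j$ the $j$th basis vector, we claim that
$$\tfrac12\|\psi(y)-e_j\|_1\le c(x_j,y).$$
There are three cases.

- If $\psi(y)=0$, then $c(x_j,y)\ge1/2$.
- If $\psi_j(y)>0$, then equality holds.
- If $\psi_i(y)>0$ for some $i\ne j$, then the claim reads $c(x_i,y)+c(x_j,y)\ge1$. This follows from the separation, using convexity of $u^p$ when $p$ is finite.

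Given an estimator $\hat\mu$, put $\hat q=\int\psi\,d\hat\mu$. Integrating the claim against an optimal coupling gives $T_\lambda(\mu,\hat\mu)\ge\frac12\|q-\hat q\|_1$.

The rest is the standard Bayesian argument for a finite alphabet (cf. Kamath et al., 2015). We include it because we need a bound in probability. Draw $q$ from the symmetric Dirichlet distribution with parameter $a=\sqrt{n/m}\to\infty$. Given the sample counts $N_i$, we can write $q_i=G_i/\sum_jG_j$, where the $G_i$ are independent Gamma variables of shapes $\alpha_i=a+N_i$. Put $\alpha=\sum_i\alpha_i\sim n$.

Unconditionally, $\operatorname{Var}N_i\le n/m+(n/m)^2/a$. So with probability tending to 1, all but $o(m)$ of the $\alpha_i$ equal $(1+o(1))n/m$. Condition on such a sample and on the output of the estimator.

For those indices, the central limit theorem gives $\min_t\mathbb E|G_i-t|\sim\sqrt{2\alpha_i/\pi}$. Hence $Z=\sum_i|G_i/\alpha-\hat q_i|$ has mean at least $(1-o(1))\sqrt{2m/(\pi n)}$. Its variance is at most $1/\alpha$. It differs from $\|q-\hat q\|_1$ by at most $|\sum_iG_i-\alpha|/\alpha$, which is $O(n^{-1/2})$ in probability.

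Since $m\to\infty$, with probability tending to 1 we have
$$T_\lambda(\mu,\hat\mu)\ge(1-o(1))\sqrt{\frac m{2\pi n}}\sim\sqrt{K_0/K}\;\ell_{s_*}\varepsilon,$$
where the last step is the equality case of (1). By Lemma 2.1, the Bayes risk is at least $(1-o(1))\varepsilon$. Now let $K\uparrow K_0$. ∎

**Proof of Theorem 4.2.** Fix $\delta\in(0,1)$ and put $\sigma=\delta/4$. Take $\tau=1$ if $p=\infty$, and $\tau=Ab_n$ otherwise. Choose $L$ with
$$\sqrt{P(L)/2\pi}+2\le(1+\delta/3)\sqrt{\rho_dL^d/2\pi}.$$
Cover $\Omega$ by $m\sim V/(2Lr)^d$ grid cubes of side $2Lr$. Then $\rho_dL^dm/(2\pi n)\sim b_n^2$. Split each cube into $J=J(d,\delta)$ cells of diameter at most $\sigma r$, and define $\tilde\mu$ as before.

In each cube, apply Lemma A.1 to the cell centers in units of $2r$. Use the cost $c$ of exponent $\infty$, whatever the value of $p$, and take $\beta=\tau(\sigma/2)^d$. Delete all flow on edges of cost 1, which does not increase the value. The remaining flow joins only cells whose centers are within $2r$.

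Since $\mathcal E_L\le P(L)$ for this cost, summing over all cubes gives
$$\mathbb E\sum_x(z_x)_+\le(1+\delta/2)b_n+C(d,\delta)\,b_n^2/\tau\le(1+\delta)b_n,\tag{8}$$
once $A=A(d,\delta)$ and then $n$ are large.

Let $\nu_x=(\mu_n)_{S_x}*U_r$. Suppose $\phi_{xy}>0$, and consider a sample in $S_x$. Its ball of radius $r$ contains a ball of radius $\sigma r/2$ lying within $(1+2\sigma)r$ of the center of $S_y$. So at least a fraction $(\sigma/2)^d$ of $\nu_x$ is within $(1+3\sigma)r$ of every point of $S_y$.

We now construct a partial plan from $(1-\tau)\tilde\mu+\tau\,\mu_n*U_r$ to $\mu$.

1. For each edge $xy$, take mass $\phi_{xy}$ proportionally from that part of $\nu_x$, and send it to $\phi_{xy}\mu_{S_y}$. The total measure taken from $\nu_x$ is at most $\mathrm{out}_x(2/\sigma)^d\nu_x\le\tau\hat q_x\nu_x$. Also $\mathrm{in}_y\le q_y$, so this step is feasible.
2. Fill the remaining demand $(q_x-\mathrm{in}_x)\mu_{S_x}$ as far as possible. Use $(1-\tau)\hat q_x\mu_{S_x}$ first, without moving it, and then use what is left of $\tau\hat q_x\nu_x$.

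The untransported mass is $\sum_x(z_x)_+$. A mass of at most $\tau$ moves, and it moves at most $(1+3\sigma)r$. Compose this plan with the within-cell plan from $(1-\tau)\mu_n$ to $(1-\tau)\tilde\mu$.

If $p=\infty$, no transported mass moves farther than $(1+\delta)r$. By (8), $\mathbb E\,T_{(1+\delta)kb_n}(\mu,\hat\mu_1)\le(1+\delta)b_n$. Lemma 2.2 then bounds the risk by $(1+2\delta+o(1))b_n$. The estimator does not depend on $\delta$, so its risk is at most $(1+o(1))b_n$. Theorems 4.1 and 2.5 give the remaining assertions for $p=\infty$.

For finite $p>d$, inequality (4) holds with the constant $C_{d,d}$, because on a set of unit diameter $W_p^p\le W_d^d$. After increasing $A(d,\delta)$, the within-cell plan therefore has expected $p$th-power cost at most $\tau(\sigma r)^p$. By Minkowski's inequality, the composed plan has expected $p$th-power cost at most
$$\tau\big((1+\delta)r\big)^p=A\big((1+\delta)kb_n\big)^p.$$
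Together with (8), this gives, for every $\lambda>0$,
$$\mathbb E\,T_\lambda(\mu,\hat\mu_\tau)\le(1+\delta)b_n+A\big((1+\delta)kb_n/\lambda\big)^p.$$
Lemma 2.2 now applies with $\varepsilon=ub_n$ for every constant $u>(1+\delta)A^{1/p}$, which completes the proof. ∎
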